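# A Short Proof of the General Regret Bounds for Stochastic Linear Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the stochastic linear bandit problem, in which a learner repeatedly picks a vector from a given set and receives a noisy linear reward. Hamidi and Bayati bounded the regret of two families of algorithms for it, Two-phase Bandit and Randomized OFUL (ROFUL), which include OFUL and Thompson sampling. We give a short, self-contained proof of their two theorems. (1) The analysis of ROFUL uses optimism once and needs no reduction, coupling, or random matrix tail bound. The determinant behind the elliptical potential lemma, once shifted, also controls the smallest eigenvalue of the design matrix. (2) With the implicit hypotheses made explicit, three of the four original inequalities follow with equal or better constants. (3) The fourth, the margin bound for ROFUL, is false as printed. We give a counterexample, prove the bound with a corrected coefficient and the same dependence on the horizon, and recover the printed inequality for small gap levels.

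## 1 Introduction

A linear bandit algorithm must earn reward while it learns an unknown linear function. The two standard approaches are optimism [DHK08, AYPS11] and Thompson sampling (TS) [AG13, RVR14, AL17]. Both have regret of order $\sqrt T$ over $T$ rounds, up to logarithms. For contextual problems with a margin condition, [GZ13] obtained logarithmic regret by forced sampling.

Hamidi and Bayati [HB20] joined these lines of work in two theorems. Their Theorem 1 bounds the regret of an abstract Two-phase Bandit algorithm. Its margin bound assumes *linear expansion*, that is, linear growth of the design matrix. Their Theorem 2 contains most of the difficulty: it treats any greedy policy with a reasonable and optimistic estimator, and linear expansion must now be proved. They first rewrite the policy as a Two-phase algorithm. They then establish expansion through auxiliary Bernoulli variables, a tail bound for random matrices, and a second count of the exploration rounds. The last two steps are only sketched. The revised paper [HB20r] drops the Two-phase reduction, but still derives expansion from a separate variant of the optimism assumption.

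Several of our ingredients are known. Paying a factor $1/p$ for optimism that holds with probability $p$ goes back to [AG13, AL17]; see also [JLS23]. Our first step is a compressed form of the baseline argument of [HB20, HB20r]. Subtracting the suboptimal rounds from the Gram matrix of the optimal actions appears in [HB20] and, for LinUCB, in [HLS20, PTR+21]. The recent analysis in [KLS26] is short, but it concerns $\sqrt T$ regret for a modified algorithm.

Our shifted determinant is a form of the lower barrier of [BSS12], which [SV13] applied to random matrices. It can also be read as a regularized smallest eigenvalue in the sense of [AZLO15]. Matrix Chernoff bounds [Tro15] give conclusions of the same kind, with better dependence on the dimension, from deeper trace inequalities. That extra precision is not needed here.

Our contributions are as follows.

1. We prove the elliptical potential bound and linear expansion in one elementary lemma. Its only probabilistic input is the maximal inequality for a positive scalar supermartingale.
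2. We let expansion begin at a random time and bound only the mean of that time. The expected number of mistakes, known from the first half of the proof, is then enough. This removes the coupling, the second use of optimism, and the second count.
3. We show that the coefficient $x\theta/\delta$ in Eq. (10) of [HB20] is incorrect in general. We replace it by one of order $x^2/\gamma$, which our counterexample attains up to a logarithm.

We do not treat the lower bounds for TS in [HB20, §6], which are independent of the two theorems.

**Organization.** Notation and two elementary estimates are in §2. We prove the Two-phase theorem in §3 and the ROFUL theorem in §4. Applications follow in §5, and the counterexample in §6.

## 2 Setting and notations

Let $\mathbb R^{kd}=V_1\oplus\cdots\oplus V_k$ be an orthogonal decomposition into $d$-dimensional blocks. We use the same letter for a subspace and its orthogonal projector. The parameter $\Theta^*$ is drawn from a prior, and a point mass gives the worst-case setting.

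In round $t\in[T]$, a possibly randomized policy sees a nonempty compact set $\mathcal X_t\subseteq\bigcup_iV_i$. It picks $\tilde X_t\in\mathcal X_t$ and observes $r_t=\langle\Theta^*,\tilde X_t\rangle+\varepsilon_t$. The history $H_t$ records the action sets, actions, rewards and internal randomness of the first $t$ rounds. Let $X_t^*$ be an optimal action, and put
$$M_t=\langle\Theta^*,X_t^*\rangle,\qquad g_t(X)=M_t-\langle\Theta^*,X\rangle,\qquad R_t=g_t(\tilde X_t),\qquad \operatorname{Regret}(T)=\sum_{t=1}^T\mathbb ER_t .$$

**Assumption 1** (Boundedness). Almost surely, $\|\Theta^*\|_2\le\theta$ and every action has norm at most $x$.

This assumption is in force throughout. It gives $R_t\le2x\theta$.

### 2.1 Action sets

As in [HB20], policies choose extremal actions, meaning actions that are not convex combinations of other actions. The *gap* $\Delta_t$ is the infimum of the positive values of $g_t$ on extremal actions. Thus $R_t>0$ implies $\Delta_t\le R_t$.

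Fix $\delta>0$ and $q\in[0,1]$ with $\mathbb P(\Delta_t\ge\delta)\ge q$ for all $t$. Write $G_t=\mathbb I(\Delta_t\ge\delta)$ and $\mathcal X_t^\delta=\{X\in\mathcal X_t:g_t(X)<\delta\}$. The *near-optimal space* $W$ is a fixed nonzero sum of blocks that almost surely contains every $\mathcal X_t^\delta$.

**Definition 1** (Diversity condition). The optimal action is unique when $G_t=1$, and for some $\gamma>0$ and all $t$,
$$\mathbb E\big[G_tX_t^*X_t^{*\top}\mid\Theta^*,H_{t-1}\big]\succeq\gamma W .$$

**Definition 2** (Margin condition). There are $c_0,\alpha>0$ such that $\mathbb P(\Delta_t\le z)\le c_0z^\alpha$ for all $t$ and all $0\le z\le\delta$.

Diversity forces $\gamma\le x^2$. We abbreviate
$$J_T=1+\int_1^Tt^{-(\alpha+1)/2}\,dt\ \ge\ \sum_{t=1}^Tt^{-(\alpha+1)/2}.$$

### 2.2 Greedy selectors

An estimator $\tilde\Theta_t$ is computed from $H_{t-1}$, $\mathcal X_t$ and internal randomness. We index it, and the matrix below, by the round in which they are used. For fixed $\lambda,\rho>0$, let
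$$\Sigma_t=\Big(\lambda I+\sum_{s<t}\tilde X_s\tilde X_s^\top\Big)^{-1},\qquad w_t(X)=\rho\|X\|_{\Sigma_t},$$
where $\|X\|_A^2=X^\top AX$. The *typical event* is
$$\mathcal T_t=\Big\{\max_{i\in[k]}\|V_i(\Theta^*-\tilde\Theta_t)\|_{\Sigma_t^{-1}}\le\rho\Big\}.$$
Each action lies in one block, so Cauchy–Schwarz gives
$$|\langle\Theta^*-\tilde\Theta_t,X\rangle|\le w_t(X)\quad\text{for all }X\in\mathcal X_t,\text{ on }\mathcal T_t. \tag{1}$$

**Definition 3** (Reasonableness). The estimator is reasonable if $\sum_t\mathbb P(\mathcal T_t^c,\,F_t=0)\le2c_3$. Here $F_t$ indicates a forced round (§3), and $F_t=0$ for ROFUL.

Here and below we assume only a bound on the sum of the failure probabilities. The per-round bounds in [HB20] imply it.

**Lemma 1.**

(a) We have $\mathbb E[R_t\mathbb I(R_t<\delta)]\le\delta(1-q)$. Under the margin condition, $\mathbb E[R_t\mathbb I(R_t<\delta,\,R_t\le z)]\le c_0z^{\alpha+1}$ for every constant $z\ge0$.

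(b) Suppose that $\mathcal T_t$ holds and that $\tilde X_t$ maximizes $\langle\tilde\Theta_t,\cdot\rangle$ over a set $\mathcal Y\subseteq\mathcal X_t$. Then
$$R_t\le g_t(X)+w_t(X)+w_t(\tilde X_t)\quad\text{for all }X\in\mathcal Y. \tag{2}$$
If also $X_t^*\in\mathcal Y$ and $R_t<\delta$, then
$$R_t\le2x\rho\,\|W\Sigma_tW\|_{\rm op}^{1/2}. \tag{3}$$

*Proof.* (a) Since $R_t>0$ implies $\Delta_t\le R_t$, the two expectations are at most $\delta\,\mathbb P(\Delta_t<\delta)$ and $z\,\mathbb P(\Delta_t\le\min\{z,\delta\})$ respectively.

(b) The greedy choice gives
$$R_t-g_t(X)=\langle\Theta^*,X-\tilde X_t\rangle\le\langle\Theta^*-\tilde\Theta_t,X-\tilde X_t\rangle,$$
and (1) yields (2). For (3), take $X=X_t^*$ and note that $X_t^*$ and $\tilde X_t$ both lie in $W$. ∎

**Remark 1.** We make explicit four hypotheses that the proofs in [HB20] use tacitly.

- A near-optimal choice in a gapped round equals $X_t^*$. This requires the strict inequality in $\mathcal X_t^\delta$ and the uniqueness in Definition 1.
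- The candidate set contains $X_t^*$ (Assumption 4).
- The ROFUL analysis needs $\lambda\ge x^2$. The original invokes [AYPS11, Lemma 11], which asks for $\lambda\ge\max\{1,x^2\}$.
- Diversity and optimism hold conditionally on $\Theta^*$. This changes nothing for fixed $\Theta^*$. For random $\Theta^*$, the bounds fail otherwise (Appendix A). Bayesian TS is covered by a separate clause of Theorem 2.

## 3 Two-phase bandit algorithm

> **Algorithm 1** (Two-phase Bandit). In round $t$, a forced-sampling rule either picks the action ($F_t=1$) or declines ($F_t=0$). If it declines, a blurry selector returns a candidate set $\bar{\mathcal X}_t\subseteq\mathcal X_t$, and a vivid selector picks $\tilde X_t\in\bar{\mathcal X}_t$.

**Assumption 2** (Forced-sampling cost). $\sum_t\mathbb E[R_tF_t]\le c_1$.

**Assumption 3** (Blurry selector). There are events $\mathcal B_t$ with $\sum_t\mathbb P(\mathcal B_t)\le2c_2$ such that $\bar{\mathcal X}_t\subseteq\mathcal X_t^\delta$ on $\{F_t=0\}\setminus\mathcal B_t$.

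**Assumption 4** (Vivid selector). The vivid selector maximizes $\langle\tilde\Theta_t,\cdot\rangle$ over $\bar{\mathcal X}_t$ for a reasonable estimator, and $X_t^*\in\bar{\mathcal X}_t$ on $\{F_t=0\}\setminus\mathcal B_t$.

**Assumption 5** (Linear expansion). $\sum_t\mathbb P\big(\|W\Sigma_tW\|_{\rm op}>c_5^2/t\big)\le2c_4$.

**Theorem 1** ([HB20, Theorem 1]). Under Assumptions 1–3, Algorithm 1 satisfies
$$\operatorname{Regret}(T)\le c_1+4x\theta c_2+T\delta(1-q).$$
Under Assumptions 1–5 and the margin condition, it satisfies
$$\operatorname{Regret}(T)\le c_1+4x\theta c_2+2\delta(c_3+c_4)+c_0(2x\rho c_5)^{\alpha+1}J_T .$$

*Proof.* We use the case split of [HB20]. The forced rounds and the rounds in which $\mathcal B_t$ occurs cost at most $c_1+4x\theta c_2$ in expectation. Every other round has $R_t<\delta$, so Lemma 1(a) gives the first bound.

Among these other rounds, those that are atypical or have $\|W\Sigma_tW\|_{\rm op}>c_5^2/t$ cost at most $2\delta(c_3+c_4)$. In the rest, (3) gives $R_t\le2x\rho c_5/\sqrt t$. Apply Lemma 1(a) with this value of $z$ and sum over $t$. ∎

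## 4 Randomized OFUL

> **Algorithm 2** (ROFUL). In round $t$, play $\tilde X_t\in\arg\max_{X\in\mathcal X_t}\langle\tilde\Theta_t,X\rangle$.

Let $\mathbb P_t$ denote conditional probability given $(\Theta^*,H_{t-1},\mathcal X_t)$, and let
$$\mathcal O_t=\{\langle\tilde\Theta_t,\tilde X_t\rangle\ge M_t-\delta/4\}.$$

**Definition 4** (Optimism). The estimator is optimistic with parameter $p\in(0,1]$ if the events
$$\mathcal K_t=\{\mathbb P_t(\mathcal O_t\cap\mathcal T_t)\ge p\,\mathbb P_t(\mathcal T_t)\}$$
satisfy $\sum_t\mathbb P(\mathcal K_t^c)\le2c_6$.

The policy is *probability matching* if $\tilde X_t$ and $X_t^*$ have the same conditional law given $(H_{t-1},\mathcal X_t)$ for all $t$. This is the property of Bayesian TS used in [RVR14]. In that case we set $p=1$ and $c_6=0$, and take $\mathcal K_t$ to be the sure event.

**Theorem 2** ([HB20, Theorem 2], with the second bound corrected). Let $\lambda\ge x^2$ and let the estimator be reasonable. Suppose that it is optimistic, or that the policy is probability matching. Put
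$$D=kd\log\Big(1+\frac{Tx^2}{\lambda kd}\Big),\qquad B=\frac{32\rho^2D}{\delta p}+4x\theta(c_3+c_6).$$
Then Algorithm 2 satisfies
$$\operatorname{Regret}(T)\le B+T\delta(1-q). \tag{4}$$
Under the diversity and margin conditions, it also satisfies
$$\operatorname{Regret}(T)\le B+\frac{4x^2}{\gamma}\big(B+\delta(D+2)\big)+c_0\Big(\frac{4x\rho}{\sqrt\gamma}\Big)^{\alpha+1}J_T. \tag{5}$$

**Remark 2.** Let $B'=\frac{128\rho^2kd}{\delta p}\log\big(\lambda+\frac{Tx^2}d\big)+4x\theta(c_3+c_6)$, so that $B\le B'$ for $\lambda\ge\max\{1,x^2\}$. Eq. (9) of [HB20] is the bound $B'+T\delta(1-q)$, which (4) implies. Their Eq. (10) is the bound
$$\frac{x\theta}{\delta}B'+c_0\Big(\frac{30x\rho}{\sqrt\gamma}\Big)^{\alpha+1}J_T. \tag{6}$$
It is false in general (§6), but it follows from (5) when
$$\delta\le\min\Big\{\frac{\gamma\theta}{9x},\ \frac{2x\rho}{\sqrt\lambda}\Big\}.$$
Indeed, $D\ge\log(1+x^2/\lambda)\ge x^2/(2\lambda)$, so
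$$\delta(D+2)\le\frac{4\rho^2}{\delta}\cdot\frac{x^2}{\lambda}(D+2)\le\frac{20\rho^2D}{\delta}\le B.$$
The first two terms of (5) therefore total at most $9x^2B/\gamma\le x\theta B'/\delta$.

The proof rests on the next lemma. Part (a) is the standard elliptical potential bound [DHK08, AYPS11].

**Lemma 2.** Let $Y_1,\dots,Y_T\in\mathbb R^n$ have norm at most $x$, and let $\lambda\ge x^2$. Put
$$A_t=\lambda I+\sum_{s<t}Y_sY_s^\top,\qquad D_n=n\log\Big(1+\frac{Tx^2}{\lambda n}\Big).$$

(a) $\sum_{t=1}^T\|Y_t\|_{A_t^{-1}}^2\le2D_n$.

(b) Suppose that $(Y_t)$ is adapted to a filtration $(\mathcal F_t)$ and that $\mathbb E[Y_tY_t^\top\mid\mathcal F_{t-1}]\succeq\gamma I$ for all $t$. Then there is a random variable $U\ge0$ with $\mathbb EU\le D_n+2$ such that
$$\lambda_{\min}(A_t)\ge\gamma t/2-x^2U\quad\text{for all }t\in[T].$$

*Proof.* By scaling, take $x=1$, so that $A_t\succeq I$. For positive definite $A$,
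$$\det(A+yy^\top)=(1+y^\top A^{-1}y)\det A. \tag{7}$$
Since $\operatorname{tr}A_t\le n\lambda+T$, the AM–GM inequality gives
$$\log(\det A_t/\det A_1)\le D_n\quad\text{for }t\le T+1. \tag{8}$$
Part (a) follows by telescoping (7), because $u\le2\log(1+u)$ on $[0,1]$.

For (b), define
$$\Phi_t=\max_{0\le b\le\lambda_{\min}(A_t)}e^b\det(A_t-bI).$$
Directly from the definition,
$$\det A_t\le\Phi_t\le e^{\lambda_{\min}(A_t)}\det A_t. \tag{9}$$
The objective vanishes at the right endpoint and is strictly log-concave before it. It therefore has a unique maximizer $b<\lambda_{\min}(A_t)$, and $P=(A_t-bI)^{-1}$ is positive definite and $\mathcal F_{t-1}$-measurable.

At the maximizer, the logarithmic derivative $1-\operatorname{tr}P$ is nonpositive, so $\operatorname{tr}P\ge1$. Also $P\preceq I$: if $b>0$ then $\operatorname{tr}P=1$, and if $b=0$ then $P=A_t^{-1}$. Hence $u=Y_t^\top PY_t$ lies in $[0,1]$, and $\mathbb E[u\mid\mathcal F_{t-1}]\ge\gamma\operatorname{tr}P\ge\gamma$.

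The same $b$ is admissible for $A_{t+1}$, so (7) gives $\Phi_{t+1}\ge(1+u)\Phi_t$. Since $1/(1+u)\le1-u/2$ on $[0,1]$,
$$\mathbb E[\Phi_t/\Phi_{t+1}\mid\mathcal F_{t-1}]\le1-\gamma/2\le e^{-\gamma/2}.$$
Thus $Q_t=e^{\gamma t/2}\Phi_1/\Phi_{t+1}$, for $0\le t\le T$, is a positive supermartingale with $Q_0=1$. Let $L=\log\max_tQ_t\ge0$. Ville's maximal inequality gives $\mathbb P(L\ge v)\le e^{-v}$, so $\mathbb EL\le1$. By (8) and (9),
$$L\ge\log Q_{t-1}\ge\gamma(t-1)/2-\lambda_{\min}(A_t)-D_n .$$
As $\gamma\le1$, we may take $U=L+D_n+1$. ∎

**Proof of Theorem 2.** Write $\tilde w_t=w_t(\tilde X_t)$ and $\mathcal E_t=\mathcal T_t\cap\mathcal K_t$. Call round $t$ *costly* if $R_t\ge\delta$ or $\mathcal E_t$ fails.

*Step 1: costly rounds contribute at most $B$.* The quantity
$$m_t=\Big(\min_{X\in\mathcal X_t}\{g_t(X)+w_t(X)\}-\delta/4\Big)_+$$
is determined by $(\Theta^*,H_{t-1},\mathcal X_t)$. On $\mathcal O_t\cap\mathcal T_t$, inequality (1) gives $R_t\le\delta/4+\tilde w_t$. Taking $X=\tilde X_t$ in the minimum then shows $m_t\le2\tilde w_t$ on that event. By the definition of $\mathcal K_t$,
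$$p\,\mathbb E[m_t^2\,\mathbb I(\mathcal E_t)]\le\mathbb E[m_t^2\,\mathbb I(\mathcal O_t\cap\mathcal T_t)]\le4\,\mathbb E\tilde w_t^2. \tag{10}$$
Under probability matching, the left side is again at most the right side, because $m_t\le w_t(X_t^*)$ and $w_t(X_t^*)$ has the law of $\tilde w_t$.

On $\mathcal T_t\cap\{R_t\ge\delta\}$, inequality (2) gives $\frac34R_t\le R_t-\delta/4\le m_t+\tilde w_t$, and also $R_t\le R_t^2/\delta$. By the triangle inequality in $L^2$ and (10),
$$\mathbb E[R_t\,\mathbb I(\mathcal E_t,\,R_t\ge\delta)]\le\frac{16}{9\delta}\Big(\frac2{\sqrt p}+1\Big)^2\mathbb E\tilde w_t^2\le\frac{16}{\delta p}\,\mathbb E\tilde w_t^2 .$$
Lemma 2(a) with $n=kd$ gives $\sum_t\tilde w_t^2\le2\rho^2D$. The rounds in which $\mathcal E_t$ fails cost at most $2x\theta(2c_3+2c_6)$ in expectation. Therefore
$$\mathbb E\sum_{t=1}^TR_t\,\mathbb I(t\text{ is costly})\le B. \tag{11}$$
All other rounds have $R_t<\delta$, so Lemma 1(a) proves (4).

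*Step 2: the other rounds, under diversity and margin.* Let $N$ count the rounds with $R_t\ge\delta$. By (11), $\delta\,\mathbb EN\le B$.

Apply Lemma 2(b) in the space $W$, with $Y_t=G_tX_t^*$ and $\mathcal F_t=\sigma(\Theta^*,H_t)$. Since $D_n$ increases with $n$, the resulting variable has $\mathbb EU\le D+2$.

If $R_s<\delta$, then either $G_s=0$ and $Y_s=0$, or $G_s=1$ and $Y_s=\tilde X_s$. So all but at most $N$ of the nonzero terms $Y_sY_s^\top$ in $A_t$ also occur in $\Sigma_t^{-1}$. For every unit vector $v\in W$, it follows that
$$v^\top\Sigma_t^{-1}v\ge\frac{\gamma t}2-x^2(U+N)\ge\frac{\gamma t}4\qquad\text{when }t>\tau:=\frac{4x^2(U+N)}{\gamma}.$$
The matrix $\Sigma_t$ is block diagonal and $W$ is a sum of blocks, so $\|W\Sigma_tW\|_{\rm op}\le4/(\gamma t)$ for $t>\tau$. By (3), a non-costly round $t>\tau$ has $R_t\le z_t:=4x\rho/\sqrt{\gamma t}$. Hence, almost surely,
$$\sum_tR_t\le\sum_tR_t\,\mathbb I(t\text{ is costly})+\delta\tau+\sum_tR_t\,\mathbb I(R_t<\delta,\ R_t\le z_t).$$
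Take expectations. The first term is at most $B$, and the second is at most $\frac{4x^2}\gamma(\delta(D+2)+B)$. The thresholds $z_t$ are deterministic, so Lemma 1(a) bounds the third by $c_0\sum_tz_t^{\alpha+1}$. This proves (5). ∎

## 5 Examples

We now check the hypotheses for the algorithms of [HB20, §5]. Assume that $\varepsilon_t$ is $\sigma^2$-sub-Gaussian conditionally on $(\Theta^*,H_{t-1},\mathcal X_t,\tilde X_t)$. Let $\hat\Theta_t=\Sigma_t\sum_{s<t}r_s\tilde X_s$, and put
$$\beta=\sigma\sqrt{d\log\big(1+\tfrac{Tx^2}{\lambda d}\big)+2\log(kT)}+\sqrt\lambda\,\theta,\qquad S_t=\Big\{\Theta:\max_i\|V_i(\Theta-\hat\Theta_t)\|_{\Sigma_t^{-1}}\le\beta\Big\}.$$
By [AYPS11, Theorem 2], each block satisfies $\|V_i(\Theta^*-\hat\Theta_t)\|_{\Sigma_t^{-1}}\le\beta$ for all $t\le T$ with probability at least $1-1/(kT)$. Hence $\mathbb P(\Theta^*\notin S_t)\le1/T$.

### 5.1 Bayesian Thompson sampling

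Draw $\tilde\Theta_t$ from the posterior given $(H_{t-1},\mathcal X_t)$, and break ties by the same rule for $\tilde X_t$ and $X_t^*$. The policy is probability matching, and $\mathbb P(\tilde\Theta_t\notin S_t)=\mathbb P(\Theta^*\notin S_t)$. Theorem 2 applies with $\rho=2\beta$ and $c_3=1$.

### 5.2 OFUL

Choose $\tilde\Theta_t\in S_t$ to maximize $\max_{X\in\mathcal X_t}\langle\tilde\Theta_t,X\rangle$, and take $\rho=2\beta$. The event $\{\Theta^*\in S_t\}$ is determined by $(\Theta^*,H_{t-1})$ and implies both $\mathcal T_t$ and $\mathcal O_t$. Theorem 2 applies with $p=c_3=c_6=1$.

For $\alpha=1$ and fixed problem parameters, (5) is $O(\log^2T)$ both here and in §5.1.

### 5.3 Inflated Thompson sampling

Draw $\tilde\Theta_t\sim\mathcal N(\hat\Theta_t,\beta^2\Sigma_t)$, and take $\rho=\beta\big(1+\sqrt d+\sqrt{2\log(20kT)}\big)$. Suppose that $\Theta^*\in S_t$. Testing the sample on $X_t^*$ gives $\mathbb P_t(\mathcal O_t)\ge\mathbb P(\mathcal N(0,1)\ge1)>0.15$.

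A standard Gaussian vector in $\mathbb R^d$ has norm above $\sqrt d+s$ with probability at most $e^{-s^2/2}$. A union bound over the blocks gives $\mathbb P_t(\mathcal T_t^c)\le1/(20T)$. Theorem 2 applies with $p=1/10$ and $c_3=c_6=1$.

## 6 Necessity of the corrected coefficient

We show that (6) can fail even with fixed $\Theta^*$, i.i.d. action sets and unique optimal actions.

Let $d=x=\lambda=\delta=1$, $k\ge2$, $\Theta^*=2e_1$ and $\theta\ge2$. Independently in each round, let
$$\mathcal X_t=\begin{cases}\{0,e_1,\dots,e_k\}&\text{with probability }1/k,\\ \{0,e_1/8\}&\text{otherwise.}\end{cases}$$
The gaps of the two sets are $2$ and $1/4$. So $W=V_1$, diversity holds with $\gamma=1/k$, and the margin condition holds with $\alpha=1$ and $c_0=4$.

While some $e_j$ with $j\ge2$ is unplayed, the estimator acts as follows.

- On the first kind of set, it returns $2e_j$ for the least such $j$, and ROFUL plays $e_j$.
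- On the second kind, it returns $-e_1$, and ROFUL plays $0$.

After this initial phase it always returns $2e_1$.

During the initial phase, the first coordinate has weight $1$ in $\Sigma_t^{-1}$ and error at most $3$. Every other coordinate has weight at most $2$ and error at most $2$. The estimator is thus reasonable with $\rho=3$ and $c_3=0$. The event $\mathcal O_t$ always holds, so $p=1$ and $c_6=0$.

Take $T=k(k-1)/2$. The expected number of sets of the first kind is $(k-1)/2$. By Markov's inequality, the initial phase lasts for all $T$ rounds with probability at least $1/2$. Each of its rounds costs at least $1/4$, so
$$\operatorname{Regret}(T)\ge\frac{k(k-1)}{16}.$$

On the other hand, (6) is $O(\theta k\log k)$. It therefore fails for $\theta=2$ and large $k$. Our bound (5) is $O(k^2\log k)$ on this instance, which is tight up to the logarithm.

In fact, for large $k$, (6) fails whenever $2\le\theta\le ck/\log k$, where $c>0$ is an absolute constant. The restriction $\delta\le\gamma\theta/(9x)$ in Remark 2 reads $\theta\ge9k$ here, so it too is sharp up to a logarithmic factor.

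## A Auxiliary examples

These examples justify conditioning on $\Theta^*$ in Definitions 1 and 4. In both, $x=\theta=\lambda=\delta=1$ and there is no noise.

**Optimism.** Let $k=d=1$, let $\Theta^*=\pm1$ with equal probability, and take $\mathcal X_t=\{0,1\}$ and $\tilde\Theta_t=-1$. ROFUL always plays $0$, and $\mathcal T_t$ always holds with $\rho=2$. Given only the history and the action set, $\mathcal O_t$ has probability $1/2$. The regret is $T/2$, although $q=1$ and (4) would be $O(\log T)$.

**Diversity.** Let $k=1$ and $d=2$. Let $\Theta^*$ be uniform on $\{e_1,e_2\}$, and let $e'$ be the other basis vector. The first action set is $\{e_1,e_2\}$. Later sets are independently $\{e_1,e_2\}$ or $\{0,(e_1+e_2)/4\}$, each with probability $1/2$. Averaged over $\Theta^*$, diversity holds with $\gamma=1/4$. The margin condition holds with $\alpha=1$ and $c_0=4$.

Use the estimate $e_1+e_2$ in round one, whose reward reveals $\Theta^*$. Afterwards use $\Theta^*$ on sets of the first kind and $\Theta^*-2e'$ on sets of the second kind. Then $\mathcal T_t$ (with $\rho=3$) and $\mathcal O_t$ always hold. The regret is at least $(T-1)/8$, although (5) would be $O(\log T)$.
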